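\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbf E}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\pE}{\widetilde{\mathbf E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\algbox}[1]{\begin{center}\fbox{\parbox{0.95\textwidth}{#1}}\end{center}}

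\title{Robust Mean Estimation with Mean-Shift Contamination\\ and an Unknown Base Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under mean-shift contamination, a constant fraction of the samples come from arbitrary translates of the base distribution. Unlike Huber's model, this model admits consistent estimators. The existing ones deconvolve by the base distribution, which must therefore be known, at least up to scale. We show that this knowledge is unnecessary. It is enough that the base distribution is symmetric, or that it is shared by two contaminated samples whose means are to be compared.

First, we attain the Fourier-witness sample complexity of Diakonikolas, Iakovidis, Kane and Liu, under the same witness condition, with no access to the base distribution. Second, for every unknown subgaussian base distribution on $\R^d$ and a small constant fraction of arbitrary shifts, we achieve error $\eps$ in time $(d/\eps)^{O(1/\eps^4)}$. The exponent improves to $O(1/\eps^2)$ for subgaussian shifts. Third, we prove a statistical query lower bound of $d^{\widetilde\Omega(1/\eps^2)}$, even for subgaussian shifts and a base density that is pointwise close to the standard Gaussian. Thus the price of not knowing the base distribution is computational. Our main tool is a way to filter outliers while retaining the convolution structure on which consistency depends.
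\end{abstract}

\section{Introduction}

Robust statistics asks how well a parameter can be estimated when part of the data is corrupted \cite{Hub64,DK23}. In Huber's model, an $\alpha$-fraction of the samples come from an arbitrary distribution. There, even the mean of a standard Gaussian cannot be estimated to error $o(\alpha)$, however many samples are available.

The \emph{mean-shift} model avoids this barrier. Every sample is a location plus independent noise from a base distribution $D$, and the adversary controls only an $\alpha$-fraction of the locations. For Gaussian $D$, Kotekal and Gao \cite{KG25} found the univariate minimax rate, and Diakonikolas, Iakovidis, Kane and Pittas \cite{DIKP25} achieved error $\eps$ in $d$ dimensions in time $\mathrm{poly}(d,2^{1/\eps^2})$. For general $D$, Diakonikolas, Iakovidis, Kane and Liu \cite{DIKL26} related the sample complexity to \emph{Fourier witnesses}. These are frequencies at which the characteristic function $\phi_D$ is large and an incorrect mean can be detected.

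These results require $D$ to be known, or in \cite{KG25} to be Gaussian with unknown variance. The estimator of \cite{DIKL26}, for instance, divides by $\phi_D$ at frequencies where it may be exponentially small. This is a serious restriction, because the model comes from Efron's observation that the null distribution in large-scale testing is typically misspecified \cite{Efr04}. It leaves open whether consistency is a feature of mean-shift contamination or only of exact knowledge of the noise.

\begin{center}
\emph{Is consistent estimation possible when the base distribution is unknown?\\ If so, at what statistical and computational cost?}
\end{center}

Some structure is needed to identify the target. The mixture $(1-\alpha)\cN(0,1)+\alpha\cN(1,1)$ is a contaminated Gaussian with mean $0$, and it is also an uncontaminated subgaussian distribution with mean $\alpha$. Classical statistics has two standard location models with unknown noise: one sample with symmetric noise, and two samples with the same noise \cite{HL63}. The following definition covers both.

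\begin{definition}[Mean-Shift Contamination with Unknown Base]\label{def:model}
Let $\alpha\in(0,1/2)$. Let $D,Q_1,Q_2$ be unknown distributions on $\R^d$, where $D$ has mean zero, and let $\mu_1,\mu_2\in\R^d$. For $a=1,2$ we observe independent samples from
\[
P_a=D*M_a,\qquad M_a=(1-\alpha)\delta_{\mu_a}+\alpha Q_a .
\]
The goal is to estimate $\mu=\mu_1-\mu_2$. In the \emph{symmetric model}, $D$ is invariant under $y\mapsto-y$, only $P_1$ is observed, and the goal is to estimate $\mu_1$.
\end{definition}

The symmetric model reduces to the two-sample model: negating half of the data gives a second sample with $\mu_2=-\mu_1$. The model with known $D$ is the special case $P_2=D$. We prove our upper bounds in the two-sample model and our lower bound in the symmetric model.

\subsection{Our Results}

We first recall the condition of \cite{DKKLplaceholder}, rescaled to the convention $\phi_D(\omega)=\E_{Y\sim D}\,e^{i\omega\cdot Y}$.

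\begin{definition}[Frequency witness]
An \emph{$(A,\delta)$-witness} for $v\in\R^d$ is a frequency $\omega$ with $|\sin(\omega\cdot v/2)|\ge A$ and $|\phi_D(\omega)|\ge\delta$.
\end{definition}

Suppose that every $v$ with $\|v\|\ge\eps$ has such a witness and that $\kappa=A-2\alpha/(1-\alpha)$ is positive. Given an oracle for $\phi_D$, the estimator of \cite{DIKL26} has error $\eps$ with $\widetilde O(d/(\kappa\delta)^2)$ samples.

\begin{theorem}[Informal Main Result]\label{thm:informal}
The following hold when $D$ is unknown.
\begin{enumerate}
\item Under the same witness condition, $\widetilde O(d/(\kappa\delta)^2)$ samples still suffice. In particular, for $\eps\le\alpha\le1/4$ and every subgaussian $D$, $\widetilde O(d/\alpha^2)\,e^{O(\alpha^2/\eps^2)}$ samples suffice.
\item If $D$ is subgaussian and $\alpha$ is at most a universal constant, error $\eps$ is achievable with $(d/\eps)^{O(1/\eps^4)}$ samples and time. If $M_1,M_2$ are also subgaussian, this improves to $(d/\eps)^{O(1/\eps^2)}$.
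\item Every statistical query (SQ) algorithm with error $\eps$ needs $2^{\Omega(\sqrt d)}$ queries or tolerance $d^{-\widetilde\Omega(\alpha^2/\eps^2)}$. This holds even if the shifts are subgaussian and the density of $D$ is everywhere within a factor $1\pm2\alpha$ of that of $\cN(0,I_d)$.
\end{enumerate}
\end{theorem}

The formal statements are Theorems~\ref{thm:stat}, \ref{thm:alg} and~\ref{thm:sq}. Part~2 is our main technical contribution. It gives any fixed accuracy in polynomial time, at a fixed contamination rate, for a nonparametric family of noise distributions. The base distribution need not have a density, independent coordinates or a known covariance. Part~3 shows that, for SQ algorithms, the degree of the polynomial must grow as $\eps\to0$. This is in contrast to the known Gaussian case \cite{DIKP25}. Table~\ref{tab} summarizes the bounds.

\begin{table}[ht]
\centering\small
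\caption{Complexity of error $\eps$ for a small constant $\alpha$. The first numerical column refers to estimators with unrestricted running time.}\label{tab}
\medskip
\begin{tabular}{@{}llccc@{}}
\toprule
Base distribution & Shifts & Samples & Time & SQ lower bound\\
\midrule
$\cN(0,I_d)$ \cite{DIKP25} & arbitrary & $\widetilde O(d)\,2^{O(1/\eps^2)}$ & $\mathrm{poly}(d,2^{1/\eps^2})$ & --\\
unknown subgaussian & subgaussian & $\widetilde O(d)\,2^{O(1/\eps^2)}$ & $(d/\eps)^{O(1/\eps^2)}$ & $d^{\widetilde\Omega(1/\eps^2)}$\\
unknown subgaussian & arbitrary & $\widetilde O(d)\,2^{O(1/\eps^2)}$ & $(d/\eps)^{O(1/\eps^4)}$ & $d^{\widetilde\Omega(1/\eps^2)}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Tightness]
Lower bounds for known $D$ also apply here. Hence the univariate lower bound of \cite{DIKL26} complements Part~1 exactly as it complements their upper bound. The factor $e^{\Theta(\alpha^2/\eps^2)}$ is necessary already for a known Gaussian \cite{KG25}. For subgaussian shifts and constant $\alpha$, the exponents in Parts~2 and~3 agree up to a factor $O(\log^2(1/\eps))$. For arbitrary shifts we do not close the gap between $1/\eps^2$ and $1/\eps^4$. We have not optimized the constant contamination rate in Part~2.
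\end{remark}

\paragraph{Related Work}
Kalavasis, Kothari, Li and Zampetakis \cite{KKLZ26} give efficient algorithms for known base distributions with slowly decaying characteristic function. Wang, Chai and Gao \cite{WCG26} study confidence intervals in the Gaussian model. Robust estimators for symmetric noise, such as \cite{NST23}, tolerate arbitrary outliers, and their error bounds do not vanish for fixed $\alpha$.

The fact that symmetric noise does not affect the phase of a characteristic function, up to sign, is well known. It underlies work on mixtures of a few translates of an unknown symmetric density \cite{BMV06,BV14}, and the deconvolution method of Delaigle and Hall \cite{DH16}. The Gaussian null estimator of Cai and Jin \cite{CJ10} is a derivative of the phase, and its analysis needs a smooth shift distribution. Part~1 is a short combination of this classical idea with the tournament of \cite{DIKL26}.

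Part~2 builds on the use of certifiable moments in robust statistics \cite{HL18,KSS18}, and on the theorem that all subgaussian distributions have them \cite{DHPT24}. Part~3 uses the hidden-direction method of Diakonikolas, Kane and Stewart \cite{DKS17}. Our contribution there is the moment-matching construction.

\subsection{Notation and Preliminaries}

We write $\|\cdot\|$ for Euclidean and Hilbert space norms, $*$ for convolution, and $\sgn\zeta=\zeta/|\zeta|$. Inequalities between measures hold setwise. The symbols $C$, $c$, $O(\cdot)$ and $\lesssim$ refer to universal constants. Running times count arithmetic operations. A random vector $X$ is \emph{$s$-subgaussian} if $\E\,e^{v\cdot(X-\E X)}\le e^{s^2\|v\|^2/2}$ for all $v$. It is \emph{subgaussian} if $s=O(1)$, and by scaling we may take $s=1$.

For even $m$, let $\cP_m(R)$ be the set of degree-$m$ \emph{pseudo-expectations} on the ball of radius $R$. These are the linear functionals $\pE$ on polynomials in $\omega\in\R^d$ of degree at most $m$ such that $\pE1=1$, $\pE p^2\ge0$ and $\pE(R^2-\|\omega\|^2)p^2\ge0$, whenever the degrees allow. Evaluation at a point of the ball is an example. Linear optimization over $\cP_m(R)$ is a semidefinite program of size $(d+1)^{O(m)}$. The \emph{seminorm of} $\pE$ is
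\[
\ell(x)=\big(\pE(\omega\cdot x)^m\big)^{1/m}.
\]
Its standard properties, and the other published results we use, are listed in Appendix~\ref{app:facts}.

\section{Our Techniques}

\paragraph{Sample Complexity}
We have $\phi_{P_a}=\phi_D\phi_{M_a}$, and the phase of $\phi_{M_a}(\omega)$ is within $O(\alpha)$ of $\omega\cdot\mu_a$. The factor $\phi_D$ cancels when we compare the phases of the two samples. We also need not know where the witnesses are. Since $|\phi_{P_a}|$ is comparable to $|\phi_D|$, the data reveal which phases are reliable.

\paragraph{Efficient Algorithm}
Near the truth, the phase comparison becomes
\begin{equation}\label{eq:ideal}
|\phi_{P_1}(\omega)-(1+i\omega\cdot\mu)\phi_{P_2}(\omega)|\le c\,|\phi_{P_2}(\omega)|,
\end{equation}
which is convex in $\mu$. We would like to replace $e^{i\omega\cdot x}$ by its Taylor polynomial and enforce \eqref{eq:ideal} for all $\|\omega\|\le2R$, where $R\approx1/\eps$, by semidefinite programming. This works for subgaussian shifts. Arbitrary shifts ruin the Taylor approximation, so we must first filter the data with a weight $w$.

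Filtering destroys the convolution structure. A component located at $z$ now contributes
\[
e^{i\omega\cdot z}g(z),\qquad g(z)=\E\big[w(z+Y)e^{i\omega\cdot Y}\big],
\]
in place of $e^{i\omega\cdot z}\phi_D(\omega)$. For inliers, $g$ may be as small as $e^{-\Theta(R^2)}$. For outliers near the boundary of the filter it can be far larger. We cannot correct for this, because we know neither $D$ nor the shifts.

Our solution is to compare the two samples through many translates of the filter at once. If the family of translates were closed under adding a shift $Z$, then outliers would on average carry no more signal than inliers. We cannot sample $Z$, but we can sample $Z+Y$, because it is a data point. We therefore smooth the filter in advance by $J$ copies of the noise. Each translation by $Z$ uses up one copy and becomes a translation by a data point. Giving weight $2^{-j}$ to translates by $j$ data points yields a norm that the unknown shifts increase by only a constant factor, up to an additive $O(2^{-J/2})$. Hence $J\approx R^2$ suffices. Pure noise is also unavailable, but filtered data can replace it (Lemma~\ref{lem:outliers}). Finally, a unitary analogue of $e^{i\omega\cdot x}$ transfers the argument from frequencies to pseudo-expectations.

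\paragraph{Lower Bound}
We construct a shift distribution $M$ with an atom of mass $1-\alpha$ at $\eps$ whose odd moments vanish up to order $k$. We then hide its even moments in the unknown noise, by deconvolving a Gaussian by $M$ on polynomials of degree $k$. The result is a probability distribution provided that $M$ has exponential tails at scale $1/\sqrt k$. The Markov inequality for the weight $e^{-|x|}$ loses only a factor $\log k$, so this is possible for $\eps\approx\alpha/(\sqrt k\log k)$.

\section{Sample-Efficient Algorithm}

Besides the samples, the only input of the following estimator is a crude bound $B$. It is not given $D$, $\alpha$, $\eps$, $A$ or $\delta$.

\algbox{\textbf{Algorithm 1: Phase comparison.}\\
\textbf{Input:} $n$ samples from each of $P_1,P_2$, and $B\ge2$.
\begin{enumerate}
\item Let $\mathcal C$ be a $1/(Bn)$-cover of the ball of radius $B$ with $|\mathcal C|\le(3B^2n)^d$. Set $\tau=2\sqrt{\log(8n|\mathcal C|)/n}$.
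\item Compute the empirical characteristic functions $\widehat\phi_1,\widehat\phi_2$ on $\mathcal C$. Discard the frequencies where one of them vanishes. For the others, set $\xi(\omega)=\tau/|\widehat\phi_1(\omega)|+\tau/|\widehat\phi_2(\omega)|$.
\item Output a minimizer over $\|\theta\|\le B$ of
\[
s(\theta)=\max_{\omega}\Big\{\tfrac12\big|\sgn\widehat\phi_1(\omega)-e^{i\omega\cdot\theta}\sgn\widehat\phi_2(\omega)\big|-\xi(\omega)\Big\}.
\]
\end{enumerate}}

\begin{theorem}[Witnesses suffice for an unknown base]\label{thm:stat}
Let $A,\delta\in(0,1]$ and $\kappa=A-2\alpha/(1-\alpha)>0$. Assume that $\|\mu\|\le B$, that $\phi_D$ is $B$-Lipschitz, and that every $v$ with $\|v\|\ge\eps$ has an $(A,\delta)$-witness of norm at most $B$. If
\[
n\ge\frac{Cd}{(\kappa\delta)^2}\log\frac{dB}{\kappa\delta},
\]
then Algorithm 1 has error at most $\eps$ with probability at least $1-1/n$.
\end{theorem}

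\begin{proof}
Let $\beta=\alpha/(1-\alpha)$. Since $\kappa>0$, we have $\alpha<1/3$. The choice of $n$ gives $1/n\le\tau\le\kappa\delta/100$. By Hoeffding's inequality, $|\widehat\phi_a-\phi_{P_a}|\le\tau$ on $\mathcal C$ for $a=1,2$, except with probability $8|\mathcal C|e^{-n\tau^2/4}=1/n$. Assume this event. We claim that every retained frequency satisfies
\begin{equation}\label{eq:phase}
\tfrac12\big|\sgn\widehat\phi_1(\omega)-e^{i\omega\cdot\mu}\sgn\widehat\phi_2(\omega)\big|\le\beta+\xi(\omega).
\end{equation}
If $\phi_D(\omega)=0$, then $\xi(\omega)\ge2$ and this is trivial. Otherwise
\[
\phi_{P_a}(\omega)=(1-\alpha)\phi_D(\omega)e^{i\omega\cdot\mu_a}(1+\zeta_a),\qquad|\zeta_a|\le\beta.
\]
The arguments of $1+\zeta_1$ and $1+\zeta_2$ differ by at most $2\arcsin\beta$. So the left side of \eqref{eq:phase}, with $\phi_{P_a}$ in place of $\widehat\phi_a$, is at most $\beta$. Now \eqref{eq:phase} follows from $\frac12|\sgn x-\sgn y|\le|x-y|/|x|$. In particular, $s(\mu)\le\beta$.

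Let $\|\theta\|\le B$, and suppose that $v=\theta-\mu$ has norm at least $\eps$. A point $\omega\in\mathcal C$ nearest to a witness for $v$ satisfies $|\sin(\omega\cdot v/2)|\ge A-\tau$ and $|\phi_D(\omega)|\ge\delta-\tau$. Hence $|\widehat\phi_a(\omega)|\ge(1-2\alpha)(\delta-\tau)-\tau\ge\delta/4$, and $\xi(\omega)\le0.08\kappa$. By \eqref{eq:phase} and the triangle inequality,
\[
s(\theta)\ge|\sin(\omega\cdot v/2)|-\beta-2\xi(\omega)\ge\beta+\kappa-0.17\kappa>s(\mu).
\]
Thus $\theta$ is not returned.
\end{proof}

Subgaussian distributions always have witnesses. We state this in a weighted form that is also needed in Section~\ref{sec:alg}.

\begin{lemma}[Subgaussian witnesses]\label{lem:witness}
Let $X\in\R$ and $W\in[0,1]$ be jointly distributed, with $\E W\ge1/2$ and $\E\,e^{sX}\le e^{|s|+s^2/2}$ for all real $s$. Then for every $R>0$,
\[
\max_{s\in[R,2R]}\big|\E[We^{isX}]\big|\ge e^{-C(1+R^2)}.
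\]
\end{lemma}

\begin{proof}
The entire function $F(\zeta)=\E[We^{i\zeta X}]$ is bounded by $e^{3R+5R^2}$ on the disc $|\zeta|\le3R$. Remove the slit $[R,2R]$ from this disc. By scale invariance, the harmonic measure of the slit seen from $0$ is a universal constant $h>0$. The two-constants theorem \cite{Ran95} gives $1/2\le|F(0)|\le(\max_{[R,2R]}|F|)^h\,e^{3R+5R^2}$.
\end{proof}

\begin{corollary}[Unknown subgaussian base]\label{cor:subg}
Let $\eps\le\alpha\le1/4$. There is an estimator that, for every $1$-subgaussian $D$, has error at most $\eps$ with probability at least $2/3$ from $(d/\alpha^2)\log(d/\alpha)\,e^{O(\alpha^2/\eps^2)}$ samples.
\end{corollary}

\begin{proof}
By Fact~\ref{fact:robust} we may recenter so that $\|\mu\|=O(1)$. The function $\phi_D$ is $1$-Lipschitz. Let $\beta=\alpha/(1-\alpha)\le1/3$ and $\|v\|\ge\eps$. Apply Lemma~\ref{lem:witness} in the direction of $v$, with $W=1$ and $R=2\pi\beta/\|v\|$. This gives $\omega$ with $\|\omega\|=O(\alpha/\eps)$, $|\phi_D(\omega)|\ge e^{-O(\alpha^2/\eps^2)}$ and $\omega\cdot v/2\in[\pi\beta,2\pi\beta]$. On this interval the sine is at least $\sin(\pi\beta)\ge5\beta/2$. Theorem~\ref{thm:stat} therefore applies with $\kappa=\beta/2$ and $B=O(\alpha/\eps)$.
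\end{proof}

\section{Computationally Efficient Algorithm}\label{sec:alg}

\begin{theorem}[Any fixed accuracy in polynomial time]\label{thm:alg}
There are a universal constant $\alpha_0>0$ and an algorithm with the following guarantee. Let $\alpha\le\alpha_0$ and $\eps\in(0,1/2)$. Let $D$ be any $1$-subgaussian distribution, and let $Q_1,Q_2$ be arbitrary. Given only $\eps$ and samples from $P_1,P_2$, the algorithm uses $(d/\eps)^{O(1/\eps^4)}$ samples and time, and outputs $\widehat\mu$ with $\|\widehat\mu-\mu\|\le\eps$ with probability at least $2/3$. If $M_1,M_2$ are promised to be $1$-subgaussian, then $(d/\eps)^{O(1/\eps^2)}$ samples and time suffice.
\end{theorem}

The algorithm repeatedly shrinks the error by a constant factor. Fix $\rho=1/100$.

\begin{proposition}[One round]\label{prop:round}
Let $D$ be $1$-subgaussian and $\sqrt\alpha\le\rho^2/18$. Suppose that $\|\mu_2\|\le1$ and $\|\mu\|\le r$ for a given $r\le\rho^2$. With $(d/r)^{O(1/r^4)}$ samples and time one can find $\widehat\theta$ such that $\|\widehat\theta-\mu\|\le3r/4$ with probability at least $1-r$. If $M_1,M_2$ are $1$-subgaussian, the exponent improves to $O(1/r^2)$.
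\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Apply Fact~\ref{fact:robust}, with contamination rate $\alpha_0$, to each sample and recenter. If $\alpha_0$ is small enough, Proposition~\ref{prop:round} applies with $r=\rho^2$. While $r>\eps$, run one round on fresh samples, translate $P_1$ by $-\widehat\theta$, and replace $r$ by $3r/4$. There are $O(\log(1/\eps))$ rounds, and their failure probabilities sum to at most $4\rho^2$.
\end{proof}

The rest of this section proves Proposition~\ref{prop:round}. We absorb $\mu_2$ into the noise. From now on $Y\sim D$ has mean of norm at most $1$, the clean atom of $M_2$ is at $0$, and the clean atom of $M_1$ is at $\mu$. Set
\[
R=\rho/r,\qquad J=\lceil K_1R^2\rceil,\qquad k=\lceil K_2R^2J\rceil,\qquad t=4k,
\]
where $K_1,K_2$ are sufficiently large universal constants. Implicit constants in error bounds below do not depend on $K_1$ or $K_2$.

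\subsection{The Filter and the Convex Program}

Call a random vector $X$ \emph{$K$-certified} if $\E\,\pE(\omega\cdot X)^m\le(K\sqrt m)^m$ for all even $2\le m\le t$ and all $\pE\in\cP_m(1)$. By Facts~\ref{fact:pseudo} and~\ref{fact:dhpt}, both $Y$ and $\cN(0,I_d)$ are $C_0$-certified for a universal constant $C_0\ge1$. Let $\cQ_m$ be the convex set of nonnegative polynomials
\[
q(x)=\pE(\omega\cdot x)^m/(C_0\sqrt m)^m,\qquad\pE\in\cP_m(1),
\]
and let $\cQ_{\le t}$ be the convex hull of $\cQ_2\cup\cQ_4\cup\dots\cup\cQ_t$. The next two lemmas are proved in Appendix~\ref{app:alg}.

\begin{lemma}[Filtering]\label{lem:filter}
Let $\cQ$ be $\cQ_t$ or $\cQ_{\le t}$, and let $P$ be any distribution on $\R^d$. With $(dt)^{O(t)}$ samples and time, and with probability at least $1-2^{-t}$, one can find $q\in\cQ$ such that $\E_P[q'/(1+q)]\le3$ for all $q'\in\cQ$.
\end{lemma}

\begin{lemma}[Certified sums]\label{lem:sums}
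Let $S$ be a sum of $p\le t$ independent $K$-certified vectors, and let $N$ be the seminorm of an element of $\cP_t(1)$. Then $(\E\,N(S)^t)^{1/t}\le7K\sqrt{pt}$.
\end{lemma}

Define
\[
\Pi=\tfrac12(P_1+P_2),\qquad\Lambda_j=\cN(0,JI_d)*\Pi^{*j},\qquad T(s)=\sum_{m<k}\frac{(is)^m}{m!}.
\]
We can sample from each $\Lambda_j$. For a function $f(j,z)$ with values in a Hilbert space, let
\[
\tn f^2=\sum_{j=0}^J2^{-j}\,\E_{z\sim\Lambda_j}\|f(j,z)\|^2 .
\]
When $f(j,z)$ is a polynomial in $\omega$, we write $\tn f_\omega$ for this norm of its values at the point $\omega$.

\algbox{\textbf{Algorithm 2: One round.}\\
\textbf{Input:} $r$, and sample access to $P_1,P_2$.
\begin{enumerate}
\item Apply Lemma~\ref{lem:filter} to $P_2$ and $\cQ_{\le t}$, obtaining $q$. Let $\Gamma$ be $P_2$ conditioned on $\{q\le4\}$.
\item Apply Lemma~\ref{lem:filter} to the uniform mixture of $\Lambda_1,\dots,\Lambda_{J+1}$ and $\cQ_t$. Write the result as $(N(x)/(C_0\sqrt t))^t$, where $N$ is a seminorm.
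\item Let $L=200C_0\sqrt{Jt}$. For $0\le j\le J$ define
\[
w_j(x)=\Pr[N(x+S_j)\le L],\qquad S_j\sim\cN(0,JI_d)*\Gamma^{*(J-j)}.
\]
\item Define the following polynomials in $\omega$:
\[
f_a(j,z)=\E_{X\sim P_a}\big[w_j(z+X)\,T(\omega\cdot(z+X))\big],\qquad a=1,2,
\]
\[
F_\theta(\omega)=\tn{f_1-(1+i\omega\cdot\theta)f_2}_\omega^2-(\rho/4)^2\,\tn{f_2}_\omega^2 .
\]
\item Estimate the coefficients of $F$ by sampling. Output $\widehat\theta$ that minimizes
$\Phi(\theta)=\max_{\pE\in\cP_t(2R)}\pE F_\theta$ over $\|\theta\|\le r$, up to additive error $2^{-J}$.
\end{enumerate}}

We condition on the success of Steps 1 and 2. Since $\E\,q(Y)\le1$, we have $P_2(q\le4)\ge\frac34(1-\alpha)\ge\frac12$. Therefore
\begin{equation}\label{eq:gamma}
\Gamma\le2P_2=2(1-\alpha)D+2\alpha\,D*Q_2 .
\end{equation}
Moreover, $\E_\Gamma\,q'\le2\cdot5\cdot3=30$ for all $q'\in\cQ_{\le t}$. So $\Gamma$ is $6C_0$-certified.

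\begin{claim}[Properties of the weights]\label{cl:weights}
Let $\ell$ be the seminorm of any $\pE\in\cP_t(2R)$, and let $0\le j\le J$. Then
\[
\E_{x\sim\Lambda_{j+1}}[w_j(x)\ell(x)^t]\le(k/400)^t,\qquad\E\,\ell(Y)^t\le(k/400)^t,\qquad\E_{z\sim\Lambda_0,\,Y}\,w_0(z+Y)\ge\tfrac12 .
\]
\end{claim}

\begin{proof}
Each $S_j$, and also $z+Y+S_0$ with $z\sim\Lambda_0$, is a sum of at most $4J$ independent $6C_0$-certified vectors. By Lemma~\ref{lem:sums}, the $t$-th moment of its $N$-seminorm is at most $(L/2)^t$. Markov's inequality gives the third assertion.

If $N(x+S_j)\le L$, then $N(x)\le L+N(S_j)$. Hence $w_j(x)N(x)^t\le(3L/2)^t$ for every $x$. The polynomial $(\ell(x)/(2RC_0\sqrt t))^t$ lies in $\cQ_t$. The guarantee of Step 2 therefore gives
\[
\E_{\Lambda_{j+1}}[w_j\ell^t]\le3(J+1)(2R)^t\sup_xw_j(x)\big((C_0\sqrt t)^t+N(x)^t\big)\le(6RL)^t.
\]
Also $\E\,\ell(Y)^t\le(2RC_0\sqrt t)^t\le(6RL)^t$. Finally, $6RL=O(R\sqrt{Jk})\le k/400$ when $K_2$ is large.
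\end{proof}

\subsection{Characters of a Pseudo-Expectation}

Fix $\pE\in\cP_t(2R)$ with seminorm $\ell$. Let $H$ be the space of complex polynomials of degree at most $2k-1$, with inner product $\langle p,p'\rangle=\pE\,p\overline{p'}$, modulo null vectors. For $x\in\R^d$ define an operator $\Omega(x)$ on $H$ by
\[
\langle\Omega(x)p,p'\rangle=\pE\,(\omega\cdot x)p\overline{p'}.
\]
By Cauchy--Schwarz and the ball constraint, the right side has modulus at most $2R\|x\|\|p\|\|p'\|$. So $\Omega(x)$ is well defined, self-adjoint and linear in $x$, and $\|\Omega(x)\|\le2R\|x\|$. On polynomials of degree at most $2k-2$ it is multiplication by $\omega\cdot x$.

The unitary operator $U(x)=e^{i\Omega(x)}$ plays the role of $e^{i\omega\cdot x}$. If $\pE$ is evaluation at a point $\omega$, then $H=\C$ and $U(x)=e^{i\omega\cdot x}$ exactly. In general, the spectral theorem and the bound $|e^{is}-T(s)|\le|s|^k/k!$ give
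\begin{equation}\label{eq:taylor}
\|U(x)p-T(\omega\cdot x)p\|\le\|(\omega\cdot x)^kp\|/k!\qquad\text{when }\deg p\le k-1 .
\end{equation}

\begin{claim}[Approximate multiplicativity]\label{cl:mult}
If $\ell(x),\ell(y)\le k/50$, then $\|U(x)U(y)1-T(\omega\cdot(x+y))\|\le2^{-k}$.
\end{claim}

\begin{proof}
Let $b=k/50$. Fact~\ref{fact:pseudo} gives $\|(\omega\cdot x)^m(\omega\cdot y)^{m'}\|\le b^{m+m'}$ for $m+m'\le2k$. By \eqref{eq:taylor}, replacing $U(y)1$ by $T(\omega\cdot y)$ costs at most $b^k/k!$. Then replacing $U(x)$ by $T(\omega\cdot x)$ costs at most $e^bb^k/k!$. The polynomial $T(\omega\cdot x)T(\omega\cdot y)-T(\omega\cdot(x+y))$ consists of the terms of the product of degree at least $k$. Its norm is at most $\sum_{m\ge k}(2b)^m/m!\le e^{2b}(2b)^k/k!$. Since $k!\ge(k/e)^k$, each of the three errors is at most $8^{-k}$.
\end{proof}

We now regard $f_1,f_2$ as $H$-valued. The filtered analogue of $\phi_D$ is
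\[
g(j,x)=\E_Y\big[w_j(x+Y)\,U(Y)1\big]\in H,\qquad\|g(j,x)\|\le1 .
\]

\begin{lemma}[Expansion into inliers and outliers]\label{lem:expand}
Let $h_a(j,z)=\alpha\,\E_{Z\sim Q_a}[U(z+Z)g(j,z+Z)]$. Up to errors of $\tn\cdot$-norm $O(2^{-k})$,
\begin{align*}
f_1(j,z)&=(1-\alpha)\,U(\mu)U(z)\,g(j,z+\mu)+h_1(j,z),\\
f_2(j,z)&=(1-\alpha)\,U(z)\,g(j,z)+h_2(j,z).
\end{align*}
\end{lemma}

\begin{proof}
Fix $a$ and $j$. Let $z\sim\Lambda_j$, $Z\sim M_a$ and $Y\sim D$ be independent, and put $x=z+Z+Y$. The law of $x$ is at most $2\Lambda_{j+1}$. Let $V=U(\mu)U(z)$ if $a=1$ and $Z$ is drawn from the clean atom. Otherwise let $V=U(z+Z)$. The error at $(j,z)$ is
\[
\E\big[w_j(x)\big(T(\omega\cdot x)-VU(Y)1\big)\,\big|\,z\big].
\]
Write $\Delta=\|T(\omega\cdot x)-VU(Y)1\|$. By Jensen's inequality, it suffices to show that $\E[w_j(x)\Delta^2]\lesssim4^{-k}$. Put $\lambda=200\ell(x)/k$. By \eqref{eq:taylor} and unitarity, we always have $\Delta\le2+\lambda^k$. There are three cases.

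If $\lambda>1$, then $\Delta^2\le9\lambda^t$. By Claim~\ref{cl:weights}, this case contributes at most $18\cdot2^{-t}$.

If $\lambda\le1$ and $\ell(Y)>k/200$, then $\Delta\le3$. By the same claim, this case has probability at most $2^{-t}$.

In the remaining case $\ell(z+Z)\le k/100$. If $V=U(z+Z)$, Claim~\ref{cl:mult} gives $\Delta\le2^{-k}$. Otherwise $Z=\mu$. Since $\ell(\mu)\le2\rho\le k/200$, each of $\mu$, $z$, $Y$ and $z+Y$ has seminorm at most $k/50$. Two applications of Claim~\ref{cl:mult}, one with a zero argument, give $\|U(z)U(Y)1-U(z+Y)1\|\le2\cdot2^{-k}$. A third gives $\|U(\mu)U(z+Y)1-T(\omega\cdot x)\|\le2^{-k}$. Thus $\Delta\le3\cdot2^{-k}$.
\end{proof}

\subsection{Stability under the Unknown Shifts}

The next lemma is the central step. It bounds the contribution of the outliers \emph{relative} to the inlier signal $\tn g$, which may be exponentially small.

\begin{lemma}[Outliers cannot amplify the signal]\label{lem:outliers}
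For $a=1,2$ we have $\tn{h_a}\le6\sqrt\alpha\,\tn g+2^{-J/2}$.
\end{lemma}

\begin{proof}
Let $M=\frac12(M_1+M_2)$, so that $M*D=\Pi$. With independent $z\sim\Lambda_j$ and $Z\sim M$, define
\[
u_j=\big(\E\|g(j,z)\|^2\big)^{1/2},\qquad o_j=\big(\E\|g(j,z+Z)\|^2\big)^{1/2}.
\]
For $j<J$, the definition of $w_j$ gives $g(j,x)=\int g(j+1,x+y)\,d\Gamma(y)$. By \eqref{eq:gamma}, we can write $\Gamma=\Gamma'+\Gamma''$ with nonnegative measures $\Gamma'\le2D$ and $\Gamma''\le2\alpha D*Q_2\le4\Pi$. Their masses are at most $1$ and $2\alpha$, respectively.

Apply Cauchy--Schwarz to each part. Since $z+Z+Y\sim\Lambda_{j+1}$,
\[
\E\Big\|\int g(j+1,z+Z+y)\,d\Gamma'(y)\Big\|^2\le2\,\E\|g(j+1,z+Z+Y)\|^2=2u_{j+1}^2 .
\]
For an independent $X\sim\Pi$ we have $z+X\sim\Lambda_{j+1}$, so
\[
\E\Big\|\int g(j+1,z+Z+y)\,d\Gamma''(y)\Big\|^2\le8\alpha\,\E\|g(j+1,z+X+Z)\|^2=8\alpha\,o_{j+1}^2 .
\]
Thus $o_j\le\sqrt2\,u_{j+1}+\sqrt{8\alpha}\,o_{j+1}$ for $j<J$, while $o_J\le1$. Let $o=(\sum_{j\le J}2^{-j}o_j^2)^{1/2}$. Minkowski's inequality gives
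\[
o\le2\tn g+4\sqrt\alpha\,o+2^{-J/2}.
\]
As $4\sqrt\alpha\le1/2$, we get $o\le4\tn g+2\cdot2^{-J/2}$. Finally, $U$ is unitary and $\alpha Q_a\le2M$, so $\tn{h_a}\le\sqrt{2\alpha}\,o$.
\end{proof}

The Gaussian parts of $\Lambda_j$ and $S_j$ ensure that the small shift $\mu$ barely changes $g$. The proof is a Hermite expansion and appears in Appendix~\ref{app:alg}.

\begin{lemma}[Small shifts]\label{lem:small}
Let $g_\mu(j,z)=g(j,z+\mu)$. Then $\tn{g_\mu-g}\le2r\,\tn g+O(2^{-J/2})$.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:round}}

Write $\eta=2^{-J/2}$, and note that $2^{-k}\le\eta$.

\paragraph{The true shift has a small objective.}
Fix $\pE\in\cP_t(2R)$. Lemmas~\ref{lem:expand} and~\ref{lem:outliers} give $\tn{f_2}\ge(1-\alpha-6\sqrt\alpha)\tn g-O(\eta)$. Hence
\begin{equation}\label{eq:gf}
\tn g\le2\tn{f_2}+O(\eta).
\end{equation}
Since $\|\Omega(\mu)\|\le2\rho$, we have $\|U(\mu)-I-i\Omega(\mu)\|\le2\rho^2$ and $\|I+i\Omega(\mu)\|\le2$. Also $(1+i\omega\cdot\mu)f_2=(I+i\Omega(\mu))f_2$. By Lemma~\ref{lem:expand}, up to an error $O(\eta)$, the function $f_1-(1+i\omega\cdot\mu)f_2$ equals
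\[
(1-\alpha)\Big[U(\mu)U(z)(g_\mu-g)+\big(U(\mu)-I-i\Omega(\mu)\big)U(z)g\Big]+h_1-(I+i\Omega(\mu))h_2 .
\]
Lemmas~\ref{lem:outliers} and~\ref{lem:small}, followed by \eqref{eq:gf}, now yield
\[
\tn{f_1-(1+i\omega\cdot\mu)f_2}\le(2r+2\rho^2+18\sqrt\alpha)\tn g+O(\eta)\le10\rho^2\tn{f_2}+O(\eta).
\]
Squaring and using $200\rho^4\le(\rho/4)^2$ gives $\pE F_\mu\le O(\eta^2)$. Thus $\Phi(\mu)\le O(\eta^2)$, and so $\Phi(\widehat\theta)\le O(\eta^2)$.

\paragraph{A small objective implies a small error.}
Evaluation at any $\omega$ with $\|\omega\|\le2R$ belongs to $\cP_t(2R)$. So for $\theta\in\{\mu,\widehat\theta\}$,
\[
\tn{f_1-(1+i\omega\cdot\theta)f_2}_\omega\le(\rho/4)\tn{f_2}_\omega+O(\eta).
\]
With $v=\widehat\theta-\mu$, the triangle inequality gives $(|\omega\cdot v|-\rho/2)\,\tn{f_2}_\omega\le O(\eta)$.

Suppose that $\|v\|>3r/4$, and let $\omega=sv/\|v\|$ with $s\in[R,2R]$. Then $\omega\cdot v\ge3\rho/4$, so $\tn{f_2}_\omega=O(\eta)$. Apply \eqref{eq:gf} to evaluation at $\omega$. For every such $s$ we obtain
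\[
\big|\E_{z\sim\Lambda_0,\,Y}[w_0(z+Y)e^{i\omega\cdot Y}]\big|=\big|\E_{z\sim\Lambda_0}\,g(0,z)\big|\le\tn g=O(\eta).
\]
By Claim~\ref{cl:weights} and Lemma~\ref{lem:witness}, the left side is at least $e^{-O(R^2)}$ for some $s\in[R,2R]$. This is a contradiction when $K_1$ is large. Hence $\|v\|\le3r/4$.

\paragraph{Implementation.}
The coefficients of $F$, as a polynomial in $(\theta,\omega)$, are explicit linear combinations of the numbers
\[
\E\big[p(z+X)\,p'(z+X')\,w_j(z+X)\,w_j(z+X')\big].
\]
Here $p,p'$ are monomials of degree less than $k$, $z\sim\Lambda_j$, and $X,X'$ are independent samples, each from $P_1$ or $P_2$. Replacing each $w_j$ by the indicator in its definition, with a fresh copy of $S_j$, gives an unbiased estimator. Samples from $\Gamma$ are obtained by rejection.

Apply Claim~\ref{cl:weights} to evaluation at the coordinate vectors. Together with Cauchy--Schwarz, it bounds the second moment of this estimator by $(dt)^{O(t)}$. So $(dt)^{O(t)}$ samples give all coefficients to any accuracy $(dt)^{-O(t)}$, with probability at least $1-2^{-t}$.

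For each $\pE$, the map $\theta\mapsto\pE F_\theta$ is the squared norm of an affine function minus a constant. Hence $\Phi$ is convex, and it is $(dt)^{O(t)}$-Lipschitz on $\|\theta\|\le r$. All pseudo-moments are at most $(2R)^t$ in absolute value. One semidefinite program with the estimated coefficients therefore gives an approximate value and an approximate subgradient of $\Phi$, to any accuracy $(dt)^{-O(t)}$. The subgradient method implements Step 5 in time $(dt)^{O(t)}$, where $t=O(1/r^4)$. The total failure probability is $O(2^{-t})\le r$.

\paragraph{Subgaussian shifts.}
If $M_a$ is $1$-subgaussian, then by Chebyshev's inequality its mean is within $O(1)$ of its clean atom. So $P_1$ and $P_2$ are $O(1)$-certified, and no filter is needed. Keep $J$ as before, set $k=\lceil K_2J\rceil$ and $t=4k$, and skip Steps 1--3. Retain only the index $j=0$, with $\Lambda_0=\delta_0$, $\Lambda_1=\Pi$ and $w_0\equiv1$.

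Claim~\ref{cl:weights} holds because $O(R\sqrt t)\le k/400$. Lemma~\ref{lem:expand} follows from it as before. The function $g$ is constant, so Lemmas~\ref{lem:outliers} and~\ref{lem:small} are immediate. The remaining argument is unchanged, and now $t=O(1/r^2)$. \qed

\section{Statistical Query Lower Bound}\label{sec:sq}

An SQ algorithm with tolerance $\tau$ accesses a distribution $P$ only through adaptively chosen functions $f:\R^d\to[-1,1]$. Each query is answered by a number within $\tau$ of $\E_Pf$. Answering a general query from data takes about $1/\tau^2$ samples.

\begin{theorem}[SQ lower bound]\label{thm:sq}
There is a universal constant $c>0$ such that the following holds. Let $d\ge1/c$, $\alpha\le1/4$ and $\alpha d^{-1/5}\le\eps\le c\alpha$. Any SQ algorithm for the symmetric model that has error at most $\eps$ with probability at least $2/3$ either makes $2^{\Omega(\sqrt d)}$ queries or has tolerance at most
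\[
d^{-\Omega\left((\alpha/\eps)^2/\log^2(\alpha/\eps)\right)}.
\]
This holds even under the promise that $M_1$ is subgaussian and that the density of $D$ with respect to $\cN(0,I_d)$ takes values in $[1-2\alpha,1+2\alpha]$.
\end{theorem}

Such a $D$ is subgaussian. For fixed $\alpha$ and $\eps$, Corollary~\ref{cor:subg} therefore solves the same instances with $O(d\log d)$ samples.

Write $\gamma=\cN(0,1)$. We need a local form of the Markov inequality of Nevai and Totik \cite{NT86}. A short proof is included in Appendix~\ref{app:sq}.

\begin{lemma}[Weighted Markov inequality]\label{lem:markov}
Let $k\ge3$, and let $p$ be an odd real polynomial of degree at most $k$ with $|p(x)|\le e^{|x|}$ on $[-k,k]$. Then $|p(s)|\le C|s|\log k$ for $|s|\le1/\log k$.
\end{lemma}

\begin{lemma}[Moment matching]\label{lem:match}
Let $\alpha\le1/4$, $k\ge3$ and $0<b\le c\alpha/(\sqrt k\log k)$, for a small universal constant $c$. There are distributions $M=(1-\alpha)\delta_b+\alpha Q$ and $D_1$ on $\R$ such that:
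\begin{enumerate}
\item $\E_{Z\sim M}\,e^{Z^2}\le4/3$;
\item $D_1$ is symmetric and $|dD_1/d\gamma-1|\le2\alpha$;
\item $D_1*M$ has the same first $k$ moments as $\gamma$, and $\chi^2(D_1*M,\gamma)\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be the space of real polynomials of degree at most $k$, with the norm of $L^1(\gamma)$. By Fact~\ref{fact:freud}, differentiation on $V$ has norm at most $\lambda=C_F\sqrt k$. Let $\mathcal I=[-k/\lambda,k/\lambda]$.

\emph{The shifts.} After rescaling, Lemma~\ref{lem:markov} shows that every odd $p\in V$ satisfies
\[
|p(b)|\le C\lambda b\log k\cdot\sup_{z\in\mathcal I}|p(z)|e^{-\lambda|z|}\le\alpha\sup_{z\in\mathcal I}|p(z)|e^{-\lambda|z|}.
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $\mathcal I$ with $\int e^{\lambda|z|}d|\nu|\le\alpha$ and $\int p\,d\nu=-(1-\alpha)p(b)$ for all odd $p\in V$. Replacing $-\nu_-$ by the reflection of $\nu_-$ preserves both properties, so we may assume $\nu\ge0$. Set
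\[
M=(1-\alpha)\delta_b+\nu+(\alpha-\nu(\mathcal I))\delta_0 .
\]
The odd moments of $M$ vanish up to order $k$, and
\begin{equation}\label{eq:exp}
\E_M\big[e^{\lambda|Z|}-1\big]\le e^{\lambda b}-1+\alpha\le4\alpha/3\le1/3 .
\end{equation}
On the support of $M$ we have $|z|\le k/\lambda\le\lambda$, and hence $z^2\le\lambda|z|$. This proves Item~1.

\emph{The base distribution.} Define $S:V\to V$ by $Sp(x)=\E_M\,p(x+Z)$. Translation by $z$ is the operator $\exp(z\frac{d}{dx})$, so it differs from the identity by at most $e^{\lambda|z|}-1$ in norm. By \eqref{eq:exp}, $\|S-I\|\le4\alpha/3\le1/3$. The Neumann series gives $\|S^{-1}-I\|\le2\alpha$. By Hahn--Banach, there is a function $h$ with $|h|\le2\alpha$ and
\[
\int p\,(1+h)\,d\gamma=\int S^{-1}p\,d\gamma\qquad\text{for all }p\in V.
\]
Since the odd moments of $M$ vanish, $S$ commutes with reflection. We may therefore replace $h$ by its even part. Taking $p=1$ shows that $D_1=(1+h)\gamma$ is a probability distribution, which proves Item~2. For $p\in V$ we have $\int p\,d(D_1*M)=\int Sp\,dD_1=\int p\,d\gamma$.

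Finally, $D_1*M\le\frac32\,\gamma*M$. With independent $Z,Z'\sim M$, this gives
\[
1+\chi^2(D_1*M,\gamma)\le\tfrac94\,\E\,e^{ZZ'}\le\tfrac94\,\E\,e^{Z^2}\le3.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sq}}

We follow the argument of \cite{DKS17}. Apply Lemma~\ref{lem:match} with $b=2\eps$ and the largest admissible $k$. Then $k=\Theta((\alpha/\eps)^2/\log^2(\alpha/\eps))=O(d^{2/5})$. For a unit vector $u$, let the base distribution be $D_1$ along $u$ and an independent standard Gaussian on $u^\perp$. Let the shift be $Zu$ with $Z\sim M$. This instance satisfies the promise, and its clean mean is $2\eps u$. Call the observed distribution $P_u$.

In terms of the orthonormal Hermite polynomials $H_m$, the density of $P_u$ with respect to $\cN(0,I_d)$ is $1+\psi_u$, where
\[
\psi_u(x)=\sum_{m>k}a_mH_m(u\cdot x),\qquad\sum_ma_m^2\le2 .
\]
Consequently $|\langle\psi_u,\psi_v\rangle|=|\sum_ma_m^2(u\cdot v)^m|\le2|u\cdot v|^{k+1}$. Two random unit vectors have $|u\cdot v|>d^{-1/4}$ with probability at most $2e^{-\sqrt d/2}$. So there is a set $\mathcal U$ of $\lfloor e^{\sqrt d/4}\rfloor$ unit vectors with $|u\cdot v|\le d^{-1/4}$ for all distinct $u,v\in\mathcal U$.

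Let $\tau=2d^{-(k+1)/8}$. Suppose that a query $f$ satisfies $|\langle f,\psi_u\rangle|>\tau$ for $m$ vectors $u\in\mathcal U$. Summing over these vectors with suitable signs,
\[
m^2\tau^2\le\Big\|\sum\pm\psi_u\Big\|^2\le2m+m^2\tau^2/2,
\]
so $m\le4/\tau^2$.

Consider an algorithm that makes $q$ queries of tolerance at least $\tau$. Let the oracle return the expectation under $\cN(0,I_d)$ whenever that answer is valid. For fixed internal randomness, all but $4q/\tau^2$ of the vectors $u\in\mathcal U$ lead to the same output. The means $2\eps u$ are more than $2\eps$ apart, so this output is correct for at most one of them. Averaging over $u$ gives $2/3\le(1+4q/\tau^2)/|\mathcal U|$. Since $\log(1/\tau)=O(d^{2/5}\log d)$, we conclude that $q\ge2^{\Omega(\sqrt d)}$. \qed

\begin{thebibliography}{KKLZ26}\small
\bibitem[BKS14]{BKS14} B. Barak, J. Kelner, and D. Steurer. Rounding sum-of-squares relaxations. In \emph{STOC}, 2014.
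\bibitem[BMV06]{BMV06} L. Bordes, S. Mottelet, and P. Vandekerkhove. Semiparametric estimation of a two-component mixture model. \emph{Ann. Statist.}, 34, 2006.
\bibitem[BV14]{BV14} C. Butucea and P. Vandekerkhove. Semiparametric mixtures of symmetric distributions. \emph{Scand. J. Statist.}, 41, 2014.
\bibitem[CJ10]{CJ10} T. T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.}, 38, 2010.
\bibitem[CT06]{CT06} T. Cover and J. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem[DH16]{DH16} A. Delaigle and P. Hall. Methodology for non-parametric deconvolution when the error distribution is unknown. \emph{J. R. Stat. Soc. B}, 78, 2016.
\bibitem[DHPT24]{DHPT24} I. Diakonikolas, S. B. Hopkins, A. Pensia, and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.
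\bibitem[DIKL26]{DIKL26}\makeatletter\immediate\write\@auxout{\string\bibcite{DKKLplaceholder}{DIKL26}}\makeatother I. Diakonikolas, G. Iakovidis, D. M. Kane, and S. Liu. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.
\bibitem[DIKP25]{DIKP25} I. Diakonikolas, G. Iakovidis, D. M. Kane, and T. Pittas. Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.
\bibitem[DK23]{DK23} I. Diakonikolas and D. M. Kane. \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge University Press, 2023.
\bibitem[DKS17]{DKS17} I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.
\bibitem[Efr04]{Efr04} B. Efron. Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. \emph{J. Amer. Statist. Assoc.}, 99, 2004.
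\bibitem[EI18]{EI18} A. Eskenazis and P. Ivanisvili. Dimension independent Bernstein--Markov inequalities in Gauss space. arXiv:1808.01273.
\bibitem[HL63]{HL63} J. L. Hodges and E. L. Lehmann. Estimates of location based on rank tests. \emph{Ann. Math. Statist.}, 34, 1963.
\bibitem[HL18]{HL18} S. B. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. In \emph{STOC}, 2018.
\bibitem[Hub64]{Hub64} P. J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35, 1964.
\bibitem[KG25]{KG25} S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
\bibitem[KKLZ26]{KKLZ26} A. Kalavasis, P. K. Kothari, S. Li, and M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157.
\bibitem[KSS18]{KSS18} P. K. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. In \emph{STOC}, 2018.
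\bibitem[NST23]{NST23} G. Novikov, D. Steurer, and S. Tiegel. Robust mean estimation without moments for symmetric distributions. In \emph{NeurIPS}, 2023.
\bibitem[NT86]{NT86} P. Nevai and V. Totik. Weighted polynomial inequalities. \emph{Constr. Approx.}, 2, 1986.
\bibitem[Ran95]{Ran95} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem[WCG26]{WCG26} Q. Wang, S. Chai, and C. Gao. Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.
\end{thebibliography}

\appendix
\section*{Appendix}
Appendix~\ref{app:facts} states the results we quote. Appendices~\ref{app:alg} and~\ref{app:sq} prove the auxiliary lemmas of Sections~\ref{sec:alg} and~\ref{sec:sq}.

\section{Omitted Facts and Preliminaries}\label{app:facts}

\begin{fact}[Robust mean estimation; see \cite{DK23}]\label{fact:robust}
Let $\alpha\le1/4$, and let $D$ have covariance at most $I_d$. Given $O(d\log(2d)/\alpha)$ samples from $(1-\alpha)D+\alpha Q$, with $Q$ arbitrary, a polynomial-time algorithm estimates the mean of $D$ to error $O(\sqrt\alpha)$ with probability at least $0.99$.
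\end{fact}

\begin{fact}[Pseudo-expectation inequalities; see, e.g., \cite{BKS14}]\label{fact:pseudo}
Let $\pE\in\cP_m(R)$ and $\ell(x)=(\pE(\omega\cdot x)^m)^{1/m}$. Then $\ell$ is a seminorm and $\ell(x)\le R\|x\|$. Every monomial $p$ of degree $j\le m$ satisfies $|\pE p|\le R^j$. For $2a+2b\le m$,
\[
\pE(\omega\cdot x)^{2a}(\omega\cdot y)^{2b}\le\ell(x)^{2a}\ell(y)^{2b}.
\]
\end{fact}

The triangle inequality holds because, for $0<s<1$, the nonnegative binary form $s^{1-m}u^m+(1-s)^{1-m}v^m-(u+v)^m$ is a sum of squares. The last inequality follows by scaling from Hurwitz's sum-of-squares proof of the AM--GM inequality.

\begin{fact}[{Certifiable subgaussianity \cite[Theorem 1.6]{DHPT24}}]\label{fact:dhpt}
If $X$ is $s$-subgaussian and $m$ is even, then $(Cs\sqrt m)^m\|\omega\|^m-\E(\omega\cdot(X-\E X))^m$ is a sum of squares of polynomials in $\omega$.
\end{fact}

\begin{fact}[{Freud's inequality; see \cite[Theorem 1]{EI18}}]\label{fact:freud}
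There is a universal constant $C_F\ge1$ such that every univariate polynomial $p$ of degree at most $k$ satisfies $\|p'\|_{L^1(\gamma)}\le C_F\sqrt k\,\|p\|_{L^1(\gamma)}$.
\end{fact}

\section{Omitted Content from Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
We use the optimality condition for a logarithmic objective, as in the theory of log-optimal portfolios \cite{CT06}. Let $q_0\in\cQ_t$ come from the uniform distribution on the unit sphere. By Jensen's inequality, $q_0(x)\ge(\|x\|/(C_0\sqrt{dt}))^t$.

For $q_1\in\cQ$ put $q=(q_0+q_1)/2\in\cQ$. Every monomial of degree at most $t$ is bounded in absolute value by $(dt)^{O(t)}(1+q)$. So, uniformly in $x$, the ratio $q'(x)/(1+q(x))$ is $(dt)^{O(t)}$-bounded and $(dt)^{O(t)}$-Lipschitz in the coefficients of $q',q_1\in\cQ$. Take a net over these coefficients and apply Hoeffding's inequality. With $(dt)^{O(t)}$ samples, and with probability at least $1-2^{-t}$, the empirical mean $\widehat\E$ of every such ratio is within $1/2$ of its expectation.

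The function $q_1\mapsto\widehat\E\log(1+q)$ is concave and $(dt)^{O(t)}$-smooth. Linear optimization over $\cQ$ reduces to at most $t$ semidefinite programs. In $(dt)^{O(t)}$ steps, the Frank--Wolfe method finds $q_1$ at which the derivative towards any $q'\in\cQ$ is at most $1/4$. That is,
\[
\widehat\E\,\frac{q'-q_1}{2(1+q)}\le\frac14\qquad\text{for all }q'\in\cQ.
\]
Since $q_1\le2q$, this gives $\widehat\E[q'/(1+q)]\le5/2$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
Write $S=\sum_{i\le p}X_i$, and let $N$ be the seminorm of $\pE$. The case $m=2$ of the hypothesis gives $N(\E X_i)\le\|\E X_i\|\le\sqrt2K$. By symmetrization with independent random signs $\sigma_i$,
\[
(\E\,N(S)^t)^{1/t}\le\sqrt2Kp+2\Big(\E\,N\Big(\sum_i\sigma_iX_i\Big)^t\Big)^{1/t}.
\]
Let $s_{i,m}(\omega)=\E(\omega\cdot X_i)^m$, which is a sum of squares for even $m$. Expanding the power gives
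\[
\E\,N\Big(\sum_i\sigma_iX_i\Big)^t=\sum_{\substack{m_1+\dots+m_p=t\\m_i\text{ even}}}\frac{t!}{\prod_im_i!}\;\pE\prod_is_{i,m_i}.
\]
If $s$ is a sum of squares of degree at most $t-m$, then $f\mapsto\pE[fs]$ is a nonnegative multiple of an element of $\cP_m(1)$. Hence $\pE[s_{i,m}s]\le(K\sqrt m)^m\,\pE s$, and we can remove the factors one at a time. Since $m^{m/2}/m!\le e^m/(m/2)!$, the sum is at most
\[
(eK)^t\,\frac{t!}{(t/2)!}\,p^{t/2}\le\big(eK\sqrt{pt}\big)^t .
\]
To finish, use $p\le\sqrt{pt}$ and $\sqrt2+2e<7$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Assume $\mu\ne0$, put $u=\mu/\|\mu\|$, and fix $j$. Write $z\sim\Lambda_j$ as $z'+\sqrt J\,\xi u$, where $\xi\sim\cN(0,1)$ is independent of $z'$. Condition on $z'$, and let $G(\xi)=g(j,z'+\sqrt J\,\xi u)$. The vector $S_j$ also has an independent summand $\sqrt J\,\xi'u$ with $\xi'\sim\cN(0,1)$. Therefore
\[
G(\xi)=\E_{\xi'}\,G_0\big((\xi+\xi')/\sqrt2\big)
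\]
for a function $G_0:\R\to H$ bounded by $1$. Let $c_m$ be the Hermite coefficients of $G_0$, so that $\|c_m\|\le1$. Mehler's formula gives $G=\sum_m2^{-m/2}c_mH_m$.

Since $H_m'=\sqrt m\,H_{m-1}$, differentiation has norm at most $\sqrt m$ on polynomials of degree at most $m$ in $L^2(\gamma;H)$. On these polynomials, translation by $s=\|\mu\|/\sqrt J$ therefore differs from the identity by at most $e^{r\sqrt{m/J}}-1$ in norm. Splitting the expansion of $G$ at degree $J$, we obtain
\[
\|G(\cdot+s)-G\|_{L^2(\gamma)}\le(e^r-1)\|G\|_{L^2(\gamma)}+\sum_{m>J}2^{-m/2}e^{rm/J}\le2r\|G\|_{L^2(\gamma)}+O(2^{-J/2}).
\]
Take the $L^2$ norm over $z'$, and then over $j$ with weights $2^{-j}$.
\end{proof}

\section{Omitted Content from Section~\ref{sec:sq}}\label{app:sq}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
By the extremal property of Chebyshev polynomials, $|p(x)|\le e^k(2|x|/k)^k$ for $|x|\ge k$. Together with the hypothesis, this gives
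\[
\log|p(x)|\le\Psi(x):=3k\log(1+|x|/k)\qquad\text{for all real }x.
\]
The function $\Psi$ is subadditive. Let $\xi$ be a standard Cauchy variable. Since $\Pr[|\xi|>x]\le\min(1,1/x)$, for $s>0$ we have
\[
\E\log(1+s|\xi|)\le s+\int_1^\infty\frac{s\,dx}{x(1+sx)}=s+s\log(1+1/s).
\]
The logarithm of the modulus of a polynomial is at most its Poisson integral over the real line, as one checks for each linear factor. So for $y\ne0$,
\[
\log|p(x+iy)|\le\E\,\Psi(x+y\xi)\le3|x|+3|y|\big(1+\log(1+k/|y|)\big).
\]
The right side is $O(1)$ when $|x+iy|\le1/\log k$. Thus $|p|\le C$ on this disc. Since $p(0)=0$, the Schwarz lemma completes the proof.
\end{proof}

\end{document}
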